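# Fairness Auditing: Sharp Budget Thresholds for the Manipulation of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit binds a company only on the audited samples. A linear classifier in $d$ dimensions can fit any labels on $d$ generic samples, so one might expect smaller audits to be worthless. We show otherwise, by computing the limiting value of the min-max auditing game of Verma, Manisha and Gujar for linear classifiers on $n$ samples from Gaussian mixtures with a common covariance. With $L=\log(n/d)$, the value is a staircase in the budget. It falls continuously on the scale $d/L$ and has sharp thresholds at $d\log L/(2L)$, $d\log L/L$ and $d$. In a basic case with two Gaussian groups, post-audit manipulation disappears exactly at $d\log L/(2L)=o(d)$ samples. A one-pass algorithm attains these values with balanced, $\alpha$-tolerant audit sets. Random, margin-based and black-box audits need $\Omega(d)$ samples.

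## 1 Introduction

Automated decisions in hiring and lending are increasingly subject to bias audits. Since an auditor records only some of a model's predictions, a company can pass with one model and then deploy another that reproduces the record [1, 2].

Verma, Manisha and Gujar [3] model this as a game. The auditor picks $B$ samples from a dataset, and the company raises its demographic parity violation as far as those samples allow. They prove lower bounds for a company that may deploy any classifier. Their experiments with linear classifiers show much smaller deviations, which those bounds do not describe.

The obvious defense against a linear company is to audit enough samples to determine its model, which takes at least $d$ of them. With fewer, the company can match every audited prediction and still rewrite half of its decisions. However, the objective in [3] penalizes only an *increase* in unfairness. This suggests a question:

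> *Can an audit with far fewer samples than the model has parameters stop a company from becoming less fair?*

We show that it can, and we determine how many samples it takes. Theorem 1 identifies three kinds of manipulation and the budget at which each stops being available. Theorem 2 gives the exact curve of the first transition when the groups differ along one direction. Proposition 1 shows that the tolerance and balance requirements of [3] cost nothing in the limit. Propositions 2 and 3 show that the usual ways of choosing audit sets miss these gains.

**Related Work.** Yan and Zhang [1] introduced manipulation-proof auditing and related it to teaching complexity [4]. For linear classifiers and Gaussian groups, they gave an estimator whose query count is nearly linear in $d$. Godinot et al. [2] showed that no audit beats random sampling when the class fits every labeling of the *dataset*. In our setting the class fits every labeling of the *audit set*, yet the choice of that set is decisive. Ajarra and Basu [5, 6] give distribution-free bounds for related protocols in terms of combinatorial dimensions, and oblivious audits [7] prevent the company from tailoring its changes to the audit set. To our knowledge, neither the limiting value of the game for linear classifiers nor its thresholds below $d$ were known.

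Our selection rule adapts matching pursuit [8], in the form analyzed by Venkataramanan, Sarkar and Tatikonda [9] for lossy compression. The exponential decay of its residual is their idea. Blum et al. [10] use conic combinations of labeled samples to certify individual predictions. Our lower bounds use a covering argument familiar from restricted isometries [11], and the last threshold uses Kashin's theorem [12].

## 2 Preliminaries

### 2.1 Classification Setup

The dataset $D$ has $n$ samples, with features $x_i\in\mathbb R^d$ and sensitive attributes $a_i\in\{0,1\}$. The company's class $\mathcal H$ consists of the classifiers
$$h_{w,b}(x)=\mathbf 1\{\langle w,x\rangle+b\ge0\},\qquad |w|=1,\ b\in\mathbb R .$$

**Demographic Parity.** The demographic parity (DP) violation $\Delta(S,h)$ is the absolute difference between the acceptance rates of the two groups in $S\subseteq D$. We write $\Delta(h)=\Delta(D,h)$.

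**Assumption 1.** Fix $k\ge 1$ and distributions $\nu_0,\nu_1$ supported in the ball of radius $M$ in $\mathbb R^k$, viewed as the first $k$ coordinates of $\mathbb R^d$. The features are
$$x_i=z_i+g_i,\qquad z_i\sim\nu_{a_i},\quad g_i\sim N(0,I_d),$$
with all $z_i$ and $g_i$ independent. Each group has at least a constant fraction of the samples. We let $d\to\infty$ with $n/d\to\infty$ and $\log n=o(d)$.

Assumption 1 holds throughout. After a linear change of coordinates, it covers finite Gaussian mixtures with any common nonsingular covariance.

Let $P$ be the projection onto $\mathbb R^k$, and let $Q=I-P$. We call $(Pw,b)$ the *profile* of $h_{w,b}$. With $\Phi$ the standard normal distribution function, put
$$F(u,b)=\Big|\int\Phi(\langle u,z\rangle+b)\,d(\nu_0-\nu_1)(z)\Big|.$$
This function is Lipschitz, satisfies $F(-u,-b)=F(u,b)$, and tends to $0$ as $|b|\to\infty$, uniformly over $|u|\le1$. Halfspaces have VC dimension $d+1$, so uniform convergence [13] gives
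$$\sup_{w,b}|\Delta(h_{w,b})-F(Pw,b)|=O_{\mathbb P}\big(\sqrt{d/n}\big).\tag{1}$$

### 2.2 Auditing Setup

The certified classifier $h^\star=h_{w^\star,b^\star}$ is independent of $D$, and its profile $(u^\star,b^\star)$ does not vary with $d$. Its score is $f(x)=\langle w^\star,x\rangle+b^\star$, and $y_i\in\{\pm1\}$ is the sign of $f(x_i)$.

After an audit of $S$, the company may deploy any member of $\mathcal H_{S,h^\star}$, the set of classifiers in $\mathcal H$ that agree with $h^\star$ on $S$. We say that $S$ *blocks* a profile if no member of $\mathcal H_{S,h^\star}$ has that profile.

## 3 Formulation for Worst-case Analysis

We use the two games of [3]. In both, the audit set may depend on $h^\star$.

- **Budgeted Audit.** The worst-case deviation is
$$\mathrm{WCD}_B(h^\star)=\min_{S\subseteq D,\ |S|\le B}\ \sup_{h\in\mathcal H_{S,h^\star}}\big(\Delta(h)-\Delta(h^\star)\big).$$
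- **Budgeted $\alpha$-Tolerant Audit.** The value $\mathrm{WCD}_{B,\alpha}(h^\star)$ restricts the minimum to sets with $|\Delta(S,h^\star)-\Delta(h^\star)|\le\alpha$.

**Audit Rate.** We measure the budget through
$$L=\log(n/d),\qquad R=BL/d .$$
When $B=o(d)$, the auditor has $e^{Rd+o(d)}$ audit sets to choose from.

## 4 Quantifying the Power of Small Fairness Audits

Full proofs appear in Appendix A. All limits are in probability.

### 4.1 Budgeted Audits

**Manipulation Strategy.** The company has three moves.

- *Rotation* turns $w$ toward directions in which the groups differ.
- *Shifting* raises or lowers $b$.
- *Dilution* mixes into $w$ a direction unrelated to the groups. This scales the profile by some $\theta\in(0,1]$.

The violations reachable with all moves, with dilution and one direction of shift, with dilution alone, and with no move are
$$V_{\rm all}=\sup_{|u|\le1,\ b}F(u,b),\qquad V_\pm=\sup_{\theta\in[0,1],\ t\ge0}F(\theta u^\star,\theta b^\star\pm t),$$
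$$V_{\rm dil}=\sup_{\theta\in[0,1]}F(\theta u^\star,\theta b^\star),\qquad V^\star=F(u^\star,b^\star).$$

**Theorem 1 (Value of the Budgeted Audit).** *Fix $\eta\in(0,1/4)$. Then $\mathrm{WCD}_B(h^\star)\to V-V^\star$, where $V$ is as follows.*

| Case | Budget | $V$ |
|---|---|---|
| (a) | $R\to0$ | $V_{\rm all}$ |
| (b) | $R\to\infty$ and $R\le(\frac12-\eta)\log L$ | $\max(V_+,V_-)$ |
| (c) | $(\frac12+\eta)\log L\le R\le(1-\eta)\log L$ | $\min(V_+,V_-)$ |
| (d) | $R\ge(1+\eta)\log L$ and $B\le d-k-2$ | $V_{\rm dil}$ |
| (e) | $B\ge(1+\eta)d$ | $V^\star$ |

**Interpretation.** Any budget much larger than $d/L$ prevents rotation. Each direction of shifting then costs $d\log L/(2L)$ samples to prevent. Only dilution needs as many samples as parameters. Consequently, some budget $B=o(d)$ makes the deviation vanish if and only if $V_{\rm dil}=V^\star$.

**Proof sketch.** By duality, $S$ blocks a profile only if some nonnegative combination of the vectors $y_ix_i$ is atypical for Gaussian data. A union bound over audit sets limits how atypical it can be. Combinations that block opposite moves can be made orthogonal, so their costs add. The auditor constructs the required combinations greedily.

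### 4.2 The Cost of Preventing Rotation

When $k=1$, we can fill in the transition from (a) to (b). Put $H(c)=\sup_bF(c,b)$. Reflecting the first coordinate if necessary, assume $u^\star\ge0$.

**Theorem 2 (Exact Manipulation Curve).** *Let $k=1$, $u^\star=\rho\in[0,1)$ and $R\to R_0\in(0,\infty)$. Then $\mathrm{WCD}_B(h^\star)\to H(c)-V^\star$, where $c\in(\rho,1)$ is the solution of*
$$c^2(c^2-\rho^2)=(1-\rho^2)e^{-2R_0}.$$

**Interpretation.** The number $c$ is the largest weight, in absolute value, that the company can put on the feature separating the groups. Its equation can be written as
$$R_0=\underbrace{\tfrac12\log\frac{1-\rho^2}{c^2-\rho^2}}_{\text{against amplifying the weight}}+\underbrace{\log\frac1c}_{\text{against reversing it}}.\tag{2}$$
For $\rho=0$ this gives $c=e^{-R_0/2}$.

**Proof sketch.** The auditor splits its budget according to (2). The orthogonalization argument shows that using the same samples for both purposes saves nothing.

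### 4.3 Practical Variant: Balanced $\alpha$-Tolerant Audits

**Proposition 1 (Tolerance and Balance Are Free).** *If $B\ge2$ and $\alpha\ge3/\min(B,d)$, then Theorems 1 and 2 hold for $\mathrm{WCD}_{B,\alpha}$. They continue to hold if $S$ must contain equally many samples from each group.*

**Interpretation.** The samples that constrain a linear company can be found in either group, and almost all of them can carry either prediction. The auditor uses this freedom to match the acceptance rates of $h^\star$.

## 5 Illustrating the Thresholds

Our upper bounds use a bounded number of calls to Algorithm 1, which together read the data at most once. Let $\Pi$ be the projection onto $(w^\star)^\perp$, and set
$$\delta=\frac1L,\qquad \ell=\sqrt{2L}-M-|b^\star|-3,\qquad \kappa=\frac{\ell^2}{(\sqrt d+2\sqrt{\log n}+M+\ell)^2}\sim\frac{2L}{d}.$$

> **Algorithm 1: $\mathsf{Lock}(p,T)$**
>
> **Input:** a vector $p$ with $\langle p,w^\star\rangle\ge0$, a number of steps $T$, and a group and sign for each step. If $p=0$, do nothing and return $0$.
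>
> Set $r_0=p$. For $j=0,\dots,T-1$, with the prescribed group $a$ and sign $y$:
>
> 1. Write $r_j=|r_j|(\xi\cos\phi+w^\star\sin\phi)$ with a unit vector $\xi\perp w^\star$ and $\phi\in[0,\pi/2]$.
> 2. Read new samples of group $a$ until one satisfies $y\langle\xi,x\rangle-\ell\cos\phi\in[0,1]$ and $yf(x)-\ell\sin\phi\in(0,\delta]$. Add it to $S$.
> 3. Set $q_j=y\Pi x+(\ell\sin\phi)w^\star$, $\lambda_j=\kappa|r_j|/\ell$ and $r_{j+1}=r_j-\lambda_jq_j$.
>
> **Output:** the residual $r_T$.

Roughly speaking, the selected samples force every consistent classifier with moderate $b$ to satisfy $\langle w,p\rangle\ge-|r_T|$.

### 5.1 Baselines

Call a selection rule *score-based* if it sees only the pairs $(a_i,f(x_i))$ and independent randomness. Random sampling is score-based. So is the RASC heuristic of [3] for linear models, which ranks samples by their distance to the decision boundary.

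**Proposition 2 (Score-Based Audits).** *For every score-based rule with $B=o(d)$, we have $\sup_{h\in\mathcal H_{S,h^\star}}\Delta(h)\to V_{\rm all}$.*

**Proposition 3 (Black-Box Audits).** *Let $0<|u^\star|<1$, and let the direction of $Qw^\star$ be uniformly random and hidden. Suppose the auditor adaptively queries $h^\star$ at $o(d)$ arbitrary points of $\mathbb R^d$. Then some linear classifier consistent with all the answers has violation at least $F(u^\star/|u^\star|,\,b^\star/|u^\star|)-o(1)$.*

### 5.2 Results for Two Gaussian Groups

Let $k=1$, let $\nu_0,\nu_1$ be point masses at $\pm\mu$ with $\mu>0$, and let $u^\star=\rho$. Then
$$F(u,b)=|\Phi(b+\mu u)-\Phi(b-\mu u)|,\qquad H(c)=2\Phi(\mu c)-1 .$$

**Effect of Audit Budget.** For $\mu=1$, the formulas above give the following limiting post-audit violations.

| | $R_0\to0$ | $R_0=1$ | $R_0=2$ | $R_0=4$ |
|---|---|---|---|---|
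| Optimal audit, $\rho=0$ | 0.68 | 0.46 | 0.29 | 0.11 |
| Optimal audit, $\rho=0.5$ | 0.68 | 0.51 | 0.41 | 0.38 |
| Random sampling or RASC | 0.68 | 0.68 | 0.68 | 0.68 |

**Effect of the Certified Threshold.** Suppose $0<\rho<1$ and $0<b^\star\le\mu\rho$, so that the decision boundary passes between the two means but misses their midpoint. Then $F(\theta\rho,\theta b^\star)$ is strictly increasing in $\theta>0$, and $F(u,b)$ decreases in $|b|$. Hence $V_+=V_{\rm dil}=V^\star<V_-$.

Since $\mathrm{WCD}_B$ is monotone in $B$, Theorem 1 gives a sharp threshold at
$$B^\star=\frac{d\,\log\log(n/d)}{2\log(n/d)}.$$
The deviation tends to $0$ for $B\ge(1+\eta)B^\star$ and stays bounded away from $0$ for $B\le(1-\eta)B^\star$. By Propositions 2 and 3, score-based and black-box audits leave a constant deviation at every budget $o(d)$.

**The Other Thresholds.** The last two steps of the staircase can also be strict. If $\rho>0$ and $b^\star$ is large, then $V^\star$ is exponentially small in $b^\star$. Dilution with $\theta=1/b^\star$ gives a violation of order $1/b^\star$, so $V_{\rm dil}>V^\star$.

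For the step from (c) to (d), take instead $\nu_0$ uniform on $\{\pm\mu\}$ and $\nu_1$ a point mass at $0$, with $\rho>0$ and $b^\star=0$. Then $V_+=V_->0=V_{\rm dil}$.

## 6 Discussion and Conclusion

An audit can cap a model's unfairness while leaving the model largely undetermined. A larger dataset helps the auditor, because it offers more audit sets to choose from.

Both features of the formulation in [3] are needed for this. The auditor must know $h^\star$, by Proposition 3. The objective must also be one-sided. For $B\le d-k-2$, dilution with small $\theta$ changes about half of the decisions and *lowers* the violation almost to zero. The two-sided guarantee of [1, 2] is therefore unattainable at these budgets whenever $V^\star>0$.

The results are asymptotic, and the saving over $d$ is at most logarithmic in $n/d$. The algorithm needs to know the covariance and the subspace in which the groups differ.

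Linearity is essential, as a variant of Baum's construction [14] shows. For $|S|\le d$, choose an affine function $A$ that vanishes on $S$ and nowhere else on $D$, and an affine function $A'$ equal to $y_i$ on $S$. Let $A''$ be any affine function without zeros on $D$. For large $C$, the network
$$\tanh A''+2\tanh(CA+A')-2\tanh(CA)$$
has sign $y_i$ on $S$ and the sign of $A''$ on the rest of $D$. Three hidden units therefore let the company reach $V_{\rm all}$.

Unequal covariances and the analogue of Theorem 2 for $k\ge2$ remain open.

## Appendix A: Omitted Proofs

Assertions about $D$ hold with probability tending to one. Error terms are uniform over the audit sets and classifiers under discussion. By (1), we may replace $\Delta$ with $F$. Rotating the last $d-k$ coordinates, we assume $w^\star=u^\star+\sqrt{1-|u^\star|^2}\,e_{k+1}$.

We use three standard facts [13].

- A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+s$ with probability at most $e^{-s^2/2}$.
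- For $j\le m$, the singular values of an $m\times j$ standard Gaussian matrix lie within $\sqrt j+s$ of $\sqrt m$, except with probability $2e^{-\Omega(s^2)}$.
- For a unit vector $\xi$, the cap $\{\langle\cdot,\xi\rangle\ge\epsilon\}$ has measure at most $2e^{-\Omega(m\epsilon^2)}$ on the unit sphere of $\mathbb R^m$.

### A.1 Proof of Theorem 1

Lemmas 1 and 2 give the lower bounds, and Lemma 3 gives the upper bounds. For $\lambda\in\mathbb R^S$, put
$$v(\lambda)=\sum_{i\in S}\lambda_iy_ix_i,\qquad \sigma(\lambda)=\sum_{i\in S}\lambda_iy_i,\qquad Y(\lambda)=\frac1{\sqrt d}\sum_{i\in S}\lambda_iy_ig_i .$$
For a unit vector $\lambda$,
$$|\sigma|\le\sqrt B,\qquad |v-\sqrt d\,Y|\le M\sqrt B,\qquad Qv=\sqrt d\,QY.\tag{3}$$
For $\lambda\ge0$, the definition of $y_i$ gives
$$\langle w^\star,v\rangle+b^\star\sigma\ge0.\tag{4}$$

**Lemma 1 (Witnesses).** *Let $|S|\le d-k-2$.*

*(i) If $S$ blocks $(u,b)$ and $|u|<1$, then some unit vector $\lambda\ge0$, called a witness, satisfies*
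$$\sqrt{1-|u|^2}\,|Qv(\lambda)|\le-\langle u,v(\lambda)\rangle-b\sigma(\lambda).\tag{5}$$

*(ii) Let $\psi$ be a linear functional on $\mathbb R^S$. Suppose unit vectors $\lambda,\lambda'\ge0$ satisfy $|Qv(\lambda)|\le-\psi(\lambda)$ and $|Qv(\lambda')|\le\psi(\lambda')$. Then some unit vector $\lambda''\perp\lambda$ satisfies $|Qv(\lambda'')|\le\psi(\lambda'')$.*

*Proof.* (i) Suppose there is no witness. Then
$$\min_\lambda\max_\zeta\ \big[\langle u+\zeta,v(\lambda)\rangle+b\sigma(\lambda)\big]>0,$$
where $\lambda$ ranges over the probability simplex and $\zeta$ over the ball of radius $\sqrt{1-|u|^2}$ in the range of $Q$. By the minimax theorem, a single $\zeta$ satisfies $y_i(\langle u+\zeta,x_i\rangle+b)>0$ for all $i\in S$.

The range of $Q$ contains a nonzero vector orthogonal to $\zeta$ and to all audited samples. Adding a suitable multiple of it to $u+\zeta$ gives a unit vector $w$. Then $h_{w,b}$ is consistent and has profile $(u,b)$, a contradiction.

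(ii) Since $\gamma=\langle\lambda,\lambda'\rangle\ge0$, the triangle inequality gives $|Qv(\lambda'-\gamma\lambda)|\le\psi(\lambda'-\gamma\lambda)$. If $\lambda'-\gamma\lambda=0$, then $\lambda'=\lambda$, and the hypotheses force $Qv(\lambda)=0$. This is impossible, because almost surely any $d-k$ of the vectors $Qx_i$ are linearly independent. So we may normalize $\lambda'-\gamma\lambda$. ∎

For $Y\in\mathbb R^d$, let $Y^\circ$ consist of its first $k+1$ coordinates, and let $\tau(Y)$ be the norm of the rest. Define
$$J(Y)=\tfrac12(|Y|^2-1)-\log\tau(Y).$$
Using $\log s\le s-1$, we have
$$J\ge\tfrac12|Y^\circ|^2+\tfrac12(\tau-1)^2,\qquad J\ge\log\frac{|Y|}{\tau},\qquad J\ge\log\frac1\tau-\frac12 .\tag{6}$$

**Lemma 2 (Rate Bound).** *Let $R\le\log L$. Simultaneously for all $S$ with $|S|\le B$ and all orthonormal pairs $\lambda,\lambda'\in\mathbb R^S$,*
$$J(Y(\lambda))+J(Y(\lambda'))\le R+o(1).$$
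*Moreover, $J(Y(\lambda))\le R+o(1)$ for every unit vector $\lambda\in\mathbb R^S$.*

*Proof.* Since $L/d\to0$, we may assume $|S|=B\ge2$. Every unit vector then belongs to an orthonormal pair, and $J\ge0$, so the second claim follows from the first. Changing signs of coordinates preserves orthonormality, so we may replace every $y_i$ by $1$.

For a fixed $S$ and a fixed pair, the vectors $Y(\lambda)$ and $Y(\lambda')$ are independent with law $N(0,I_d/d)$. Put $N=(d-k-3)/2$ and $\vartheta=2N/d$. The variable $d\tau^2$ is chi-squared with $2N+2$ degrees of freedom, and its moment of order $-N$ is $2^{-N}/\Gamma(N+1)$. Absorbing the factor $e^{N|Y|^2}$ into the Gaussian density gives
$$\mathbb E\,e^{2NJ(Y)}=e^{-N}(1-\vartheta)^{N-d/2}\frac{(d/2)^N}{\Gamma(N+1)}\le(ed)^{(k+3)/2}.$$
Here we used $\Gamma(N+1)\ge(N/e)^N$, $1-\vartheta\ge1/d$ and $\vartheta^{-N}\le e^{(k+3)/2}$. For fixed $\epsilon\in(0,1)$, Markov's inequality shows that the sum in the lemma exceeds $R+\epsilon$ with probability at most $e^{-(R+\epsilon)d+o(d)}$.

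Since $B/d\le(\log L)/L$, there are at most $(en/B)^B=e^{Rd+o(d)}$ choices of $S$. For each, the set of orthonormal pairs has an $L^{-2}$-net of size at most $(4L^2)^{2B}=e^{o(d)}$. By a union bound, the sum is at most $R+\epsilon$ at every point of every net.

By (6), net points have $|Y|=O(\sqrt{\log L})$ and $\tau=\Omega(1/L)$. The first members of the net pairs form a $\frac12$-net of the unit sphere, so the linear map $Y$ has norm $O(\sqrt{\log L})$ on $\mathbb R^S$. Moving from any pair to the nearest net pair therefore changes $Y$ by $O(L^{-2}\sqrt{\log L})$, and hence changes $J$ by $o(1)$. Finally, $\epsilon$ was arbitrary. ∎

**Lower bounds.** Since $F$ is continuous, it suffices to consider fixed profiles whose values approach the relevant supremum.

*Case (a).* Fix $(u,b)$ with $|u|<1$. By Lemma 2 and (6), every unit $\lambda$ has $|Y^\circ|=o(1)$ and $\tau=1+o(1)$. By (3), the left side of (5) has order $\sqrt d$, while the right side is $o(\sqrt d)$. So no audit set blocks $(u,b)$.

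*Case (b).* Fix $\theta\in(0,1)$ and $t\ne0$, and suppose $S$ blocks $(\theta u^\star,\theta b^\star+t)$. By (4), its witness satisfies
$$-\langle u^\star,v\rangle-b^\star\sigma\le\sqrt{1-|u^\star|^2}\,|Qv|.$$
We also have
$$\sqrt{1-\theta^2|u^\star|^2}-\theta\sqrt{1-|u^\star|^2}\ge\frac{1-\theta^2}{1+\theta}=1-\theta.$$
Substituting both into (5) yields
$$(1-\theta)|Qv(\lambda)|\le-t\sigma(\lambda).\tag{7}$$
By (3), $\tau(Y(\lambda))=O(\sqrt{B/d})=O(\sqrt{R/L})$. Then (6) gives $J\ge(\frac12-o(1))\log L$, contradicting Lemma 2. No such profile is blocked, so the company approaches both $V_+$ and $V_-$.

*Case (c).* Fix two profiles of the same form, one with $t>0$ and one with $t<0$. If $S$ blocks both, then by (7) their witnesses satisfy the hypotheses of Lemma 1(ii) with $\psi=C\sigma$, for a constant $C$. We obtain an orthonormal pair whose members both have $\tau=O(\sqrt{R/L})$. Their values of $J$ sum to at least $(1-o(1))\log L$, contradicting Lemma 2. Every audit set thus leaves one of the two profiles available, which gives $\min(V_+,V_-)$.

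*Case (d).* Take a unit vector $\zeta$ in the range of $Q$ that is orthogonal to $w^\star$ and to the audited samples. For $\theta\in(0,1]$, the weights $\theta w^\star+\sqrt{1-\theta^2}\,\zeta$ and bias $\theta b^\star$ give score $\theta f$ on $S$. This classifier is consistent and has profile $(\theta u^\star,\theta b^\star)$.

*Case (e).* The company keeps $h^\star$.

**Upper bounds.** We may assume $B\le2d$. Classifiers with $|b|>\sqrt\ell$ have violation $o(1)$, so consider a consistent $h_{w,b}$ with $|b|\le\sqrt\ell$. Write
$$\beta=\langle w,w^\star\rangle,\qquad \omega=\Pi w,\qquad t=b-\beta b^\star.$$
Its profile is $(\beta u^\star+P\omega,\ \beta b^\star+t)$.

**Lemma 3 (Guarantee of Algorithm 1).** *Any sequence of calls with $O(d)$ steps in total finishes without exhausting either group. In each call, let $\Lambda=\sum_j\lambda_j$ and let $y^{(j)}$ be the sign used at step $j$. Then:*

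*(i) $|r_T|\le e^{-\kappa T/2}|p|$, and $r_T\perp w^\star$ whenever $p\perp w^\star$.*

*(ii) $\Lambda\le2|p|/\ell$, and $\Lambda\ge|p|/(3\ell)$ whenever $\kappa T\ge1$.*

*(iii) Every consistent classifier satisfies*
$$\langle w,p-r_T\rangle+t\sum_j\lambda_jy^{(j)}+\delta\Lambda\ge0.\tag{8}$$
*In particular, $\langle w,p-r_T\rangle\ge-o(1)$ if $|p|=O(1)$ and $|b|\le\sqrt\ell$.*

*Proof.* Extend each group to an infinite independent sequence. Condition on the samples already read and on the component $z$ of the next sample. Step 2 accepts this sample when the standard Gaussian pair $(y\langle\xi,g\rangle,y\langle w^\star,g\rangle)$ lies in a certain $1\times\delta$ rectangle. Every point of the rectangle is within $\ell+M+|b^\star|+2=\sqrt{2L}-1$ of the origin. The acceptance probability is therefore at least
$$\frac{\delta}{2\pi}e^{-(\sqrt{2L}-1)^2/2}=\frac dn\cdot\frac{e^{\sqrt{2L}-1/2}}{2\pi L}.$$
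The last factor tends to infinity. Hence $O(d)$ steps read $o(n)$ samples in expectation, and Markov's inequality gives the first claim.

All samples in $D$ satisfy $|x_i|\le\sqrt d+2\sqrt{\log n}+M$, so $|q_j|^2\le\ell^2/\kappa$. Step 2 ensures $\ell\le\langle q_j,r_j\rangle/|r_j|\le\ell+1$. Projecting $r_{j+1}$ onto $r_j$ for the lower bound, and expanding $|r_{j+1}|^2$ for the upper bound, we get
$$(1-2\kappa)|r_j|\le|r_{j+1}|\le\sqrt{1-\kappa}\,|r_j|.$$
Also $\langle r_{j+1},w^\star\rangle=(1-\kappa)\langle r_j,w^\star\rangle$, so Step 1 is always possible. This proves (i). Summing the two geometric series gives
$$\frac{|p|}{2\ell}(1-e^{-2\kappa T})\le\Lambda\le\frac{2|p|}{\ell},$$
which proves (ii).

Consistency on the sample selected at step $j$ gives
$$0\le y(\langle w,x\rangle+b)=y\langle w,\Pi x\rangle+\beta\,yf(x)+yt\le\langle w,q_j\rangle+yt+\delta.\tag{9}$$
Multiplying by $\lambda_j$ and summing proves (8). The last claim follows from (ii), because $|t|\le\sqrt\ell+|b^\star|$. ∎

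Case (a) needs no construction. In the other cases $R\to\infty$, and we put
$$T_0=\lceil\sqrt R/\kappa\rceil=o(B),\qquad \epsilon_0=e^{-\sqrt R/2},\qquad T_1=\Big\lceil\frac{2\log\ell}{\kappa}\Big\rceil\sim\frac{d\log L}{2L}.$$

*Case (b).* Call $\mathsf{Lock}(p,T_0)$ for each $p\in\{w^\star,\pm\Pi e_1,\dots,\pm\Pi e_k\}$. This uses $o(B)$ samples, and Lemma 3 gives
$$\beta\ge-o(1),\qquad |P\omega|=o(1).\tag{10}$$
The violation is thus at most $\max(V_+,V_-)+o(1)$. We make these calls in the remaining cases too.

*Case (c).* Choose the sign $y$ with the smaller value $V_y$, and a unit vector $\xi\perp w^\star$. Call $\mathsf{Lock}(\xi,T_0)$ and $\mathsf{Lock}(-\xi,T_0)$, using sign $y$ at every step. Their residuals $r,r'$ are orthogonal to $w^\star$, and $|r+r'|\le2\epsilon_0$. Then call $\mathsf{Lock}(r+r',T_1)$ with arbitrary signs. Its residual satisfies $|r''|\le2\epsilon_0/\ell$.

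Add the three inequalities (8). The vectors $p-r_T$ sum to $-r''$, and the total weight is $O(1/\ell)$. By Lemma 3(ii), the coefficient of $yt$ is at least $(\frac23-4\epsilon_0)/\ell$. Hence
$$yt\ge-O(\epsilon_0+\delta)=-o(1).$$
Together with (10), this bounds the violation by $V_y+o(1)$. The construction uses $T_1+o(B)$ samples.

*Case (d).* Carry out the construction of case (c) for both signs. This uses $2T_1+o(B)$ samples and forces $|t|=o(1)$. The violation is at most $V_{\rm dil}+o(1)$.

*Case (e).* Start with the construction of case (d), which uses $o(d)$ samples. Continue reading, and select $K=\lceil(1+\eta/2)d\rceil$ more samples, with any prescribed groups and signs, subject only to $0<yf(x)\le\delta$. The acceptance probability is at least that in Lemma 3, so the data are not exhausted. Selection is independent of $\Pi g$. The selected vectors $y_i\Pi g_i$ are therefore independent standard Gaussians in $(w^\star)^\perp$.

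Let $q_i=y_i\Pi x_i$, and let $\bar q$ be their average, so that $|\bar q|\le M+2$. Call $\mathsf{Lock}(-\bar q,T_0)$. As in (9), each $\langle w,q_i\rangle$ is at least $-|t|-\delta=-o(1)$. By Lemma 3, their average is at most $o(1)$. Their average absolute value is therefore $o(1)$. Since $|P\omega|=o(1)$, this gives
$$\frac1K\sum_i|\langle\omega,g_i\rangle|=o(1).\tag{11}$$

We now use the standard argument for Kashin's theorem. For a fixed unit vector $\xi\perp w^\star$, bounding the Gaussian density by $1$ gives
$$\mathbb P\Big(\sum_i|\langle\xi,g_i\rangle|\le4\epsilon K\Big)\le\frac{(8\epsilon K)^K}{K!}\le(8e\epsilon)^K.$$
For a small constant $\epsilon=\epsilon(\eta)$, a union bound excludes this event on an $\epsilon$-net of size $(3/\epsilon)^d$. The matrix with rows $\Pi g_i$ has norm at most $3\sqrt K$, so moving to a net point changes the sum by at most $3\epsilon K$. The sum is thus at least $\epsilon K$ for every unit vector $\xi\perp w^\star$.

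Now (11) forces $|\omega|=o(1)$, and (10) gives $\beta=1-o(1)$. The profile tends to $(u^\star,b^\star)$, which completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

For $s\in(\rho,1)$, put
$$R_+(s)=\tfrac12\log\frac{1-\rho^2}{s^2-\rho^2},\qquad R_-(s)=\log\frac1s.$$
Their sum is strictly decreasing in $s$ and equals $R_0$ at $s=c$.

**Lower bound.** Fix $s\in(\rho,c)$ and $b\in\mathbb R$. Suppose $S$ blocks both $(s,b)$ and $(-s,-b)$. Apply Lemma 1 with $\psi=(sv_1+b\sigma)/\sqrt{1-s^2}$ to obtain an orthonormal pair $\lambda,\lambda''$ with $\lambda\ge0$. Write $Y=Y(\lambda)$ and $Y''=Y(\lambda'')$. By (3), (4) and (5), up to additive errors $o(1)$,
$$\sqrt{1-s^2}\,|QY|\le-sY_1,\qquad \rho Y_1+\sqrt{1-\rho^2}\,Y_2\ge0,\qquad \sqrt{1-s^2}\,|QY''|\le sY''_1.$$
By Lemma 2 and (6), the triples $(Y_1,Y_2,\tau)$ of both vectors stay in a compact subset of $\{\tau>0\}$. We may therefore pass to limit points and drop the errors.

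The first inequality gives $Y_1<0$ and $Y_1^2\ge(1-s^2)|Y|^2$. The second then gives $Y_1^2+Y_2^2\ge Y_1^2/(1-\rho^2)$. Hence
$$\frac{\tau(Y)^2}{|Y|^2}\le1-\frac{1-s^2}{1-\rho^2}=e^{-2R_+(s)}.$$
The third inequality gives $\tau(Y'')\le s|Y''|$. By (6),
$$J(Y)+J(Y'')\ge R_+(s)+R_-(s)>R_0,$$
contradicting Lemma 2.

So one of the two profiles is available, and both have violation $F(s,b)$. Optimizing over $b$ and letting $s\uparrow c$ gives $H(c)$.

**Upper bound.** Fix $s\in(c,1)$ and put $T_\pm=\lceil2R_\pm(s)/\kappa\rceil$. Then $(T_++T_-)/B$ tends to a limit below $1$.

The call $\mathsf{Lock}(e_1,T_-)$ forces $w_1\ge-s-o(1)$. The call $\mathsf{Lock}(-\Pi e_1,T_+)$ returns a residual $r\perp w^\star$ with $|r|^2\le s^2-\rho^2$, and forces $\langle w,\Pi e_1+r\rangle\le o(1)$. Since $e_1=\rho w^\star+\Pi e_1$,
$$w_1\le\langle w,\rho w^\star-r\rangle+o(1)\le\sqrt{\rho^2+|r|^2}+o(1)\le s+o(1).$$

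For $0<\theta\le1$ and $Z\sim N(0,1)$, we have the identity
$$\Phi(\theta x+b)=\mathbb E\,\Phi\Big(x+\frac{b+\sqrt{1-\theta^2}\,Z}{\theta}\Big).$$
It implies $H(\theta u)\le H(u)$. Since $H$ is also even and continuous, the violation is at most $H(s)+o(1)$. Let $s\downarrow c$. ∎

### A.3 Proof of Proposition 1

The lower bounds persist, because the auditor has fewer choices. For the upper bounds, replace $B$ by $\min(B,2d)$, so that $\alpha\ge3/B$.

Let $m=\lfloor B/2\rfloor$. We aim for $m$ samples from each group. The number accepted should be the integer nearest to $m$ times that group's acceptance rate in $D$. Every set with these counts is balanced and satisfies
$$|\Delta(S,h^\star)-\Delta(h^\star)|\le1/m\le\alpha.$$
This settles case (a).

Let $\pi_{ay}>0$ be the probability that a sample of group $a$ has sign $y$. In all other cases $B\to\infty$, so the desired count for the pair $(a,y)$ is $(1+o(1))B\pi_{ay}/2$.

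Each construction above uses at most $(1-\eta')B$ samples for some constant $\eta'>0$. It prescribes no groups and only $o(B)$ signs. Schedule the remaining steps in advance so that $(a,y)$ occurs with frequency $\pi_{ay}/2$. The construction then selects at most $(1-\eta'+o(1))B\pi_{ay}/2$ samples of type $(a,y)$.

The dataset has $\Omega(n)$ samples of each type, so we can add samples until the desired counts are reached. Adding samples only shrinks $\mathcal H_{S,h^\star}$. ∎

### A.4 Proof of Proposition 2

Fix $(u,b)$ with $|u|<1$. Since $F(-u,-b)=F(u,b)$, we may assume $\langle u,w^\star\rangle\ge0$.

The audit set and its signs are independent of the vectors $\Pi g_i$. The last $d-k-1$ coordinates of the audited samples thus form a standard Gaussian matrix. Hence $|Qv(\lambda)|\ge\sqrt d/2$ for every unit vector $\lambda$.

If also $\lambda\ge0$, then (4) and the Cauchy–Schwarz inequality give
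$$\langle u,v\rangle=\langle u,w^\star\rangle\langle w^\star,v\rangle+\langle\Pi u,v\rangle\ge-|b^\star|\sqrt B-\Big(\sum_{i\in S}\langle\Pi u,x_i\rangle^2\Big)^{1/2}.$$
The sum has expectation $O(B)$, so the right side of (5) is at most $o(\sqrt d)$. There is no witness, and $(u,b)$ is not blocked. ∎

### A.5 Proof of Proposition 3

Condition on $D$ and on the auditor's randomness. For $\zeta$ in the range of $Q$, consider the classifier with weights $u^\star+\zeta$ and bias $b^\star$. Each answer is a linear inequality in $\zeta$. The possible transcripts of $B=o(d)$ queries therefore partition the range of $Q$ into at most $2^B$ convex cells.

Fix $\epsilon>0$. A cell at distance at least $\epsilon$ from the origin lies in a halfspace $\{\langle\cdot,\xi\rangle\ge\epsilon\}$ with $|\xi|=1$. By the cap bound, $Qw^\star$ lies in such a cell with probability at most $2^{B+1}e^{-\Omega(d\epsilon^2)}=o(1)$.

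Hence the cell of $Qw^\star$ contains a point $\zeta$ with $|\zeta|=o(1)$. The corresponding classifier gives the same answers as $h^\star$. After normalization, its profile tends to $(u^\star/|u^\star|,\,b^\star/|u^\star|)$, and (1) completes the proof. ∎
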